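# A short proof of the error bound for generalised Blanchard-Lee-Scott estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reeve and Kabán showed that any uniform deviation bound yields a mixture proportion estimator with a finite sample guarantee. Their estimator is an infimum of empirical ratios, and their proof studies how a ratio responds to sampling error. We instead view the estimator as the largest solution of a system of linear inequalities. Both sides of the guarantee then follow by substituting two values into one estimate. The proof needs no auxiliary lemma and gives a smaller bound under the same hypotheses. The method also applies to Hilbert space data, which previously required a separate analysis.

**Keywords:** Mixture proportion estimation, uniform deviation bounds, linear inequalities, test inversion.

## 1. Introduction and background

In mixture proportion estimation (MPE), three Borel probability measures on a topological space $\mathcal X$ are related by

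$$F=(1-\kappa)\cdot G+\kappa\cdot H,$$

and the weight $\kappa\in[0,1]$ must be recovered from the samples

$$X_0^1,\dots,X_0^{n_0}\overset{\text{i.i.d.}}{\sim}H;\qquad X_1^1,\dots,X_1^{n_1}\overset{\text{i.i.d.}}{\sim}F.$$

We denote the two empirical measures by $\hat H$ and $\hat F$, and abbreviate $\int\omega\,dQ$ to $Q\omega$.

The weight is not identifiable if $G$ may itself contain a share of $H$. Blanchard et al. (2010) excluded this possibility and constructed a consistent estimator, now called the Blanchard-Lee-Scott (BLS) estimator. It minimises an upper confidence bound for $F(S)/H(S)$ over sets $S$ in a sequence of VC classes. Scott (2015) obtained a rate of convergence when the support of $H$ is not contained in that of $G$. Reeve and Kabán (2019) replaced the VC classes by arbitrary function classes with a uniform deviation bound, under a condition of the following form.

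**Irreducibility condition 1** *There is a function $\omega_*\ge0$ with $G\omega_*\le\mu$ and $H\omega_*\ge\nu$, where $\mu\in[0,1]$ and $\nu\in(0,1]$. We call $\omega_*$ a $(\mu,\nu)$-witness.*

Let $\epsilon$ be the deviation bound for a class containing a witness. The main result of Reeve and Kabán (2019, Theorem 2) says that, with high probability, their generalised estimator satisfies

$$\kappa\le\hat\kappa_{\rm GBLS}\le\kappa+\frac\mu\nu+\Big(1+\frac\mu\nu\Big)\cdot\frac{8\epsilon}{\nu}.\tag{1}$$

Their proof rests on a perturbation lemma for ratios. It distinguishes small denominators from large ones, bounds the empirical denominator away from zero in the latter case, and expands the empirical ratio into three terms. The population ratio then appears as a factor in the error and must be bounded in turn. The later analysis of a related estimator by Garg et al. (2021) also uses a deviation lemma for ratios and a lower bound on an empirical denominator.

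We avoid all of these steps by clearing the denominator before estimating anything. This device is classical: Fieller (1954) used it for confidence intervals, and Dinkelbach (1967) for fractional programming. It also has relatives in MPE. At the population level, Blanchard et al. (2010) identify $\inf_S F(S)/H(S)$ with the largest $t$ for which $F-tH\ge0$. For known $H$, Patra and Sen (2016) obtain confidence bounds by testing each proposed weight. Closest to our argument, Ramaswamy et al. (2016) analyse a different, kernel-based estimator by evaluating linear combinations of $F$ and $H$ at a witness. Our contribution is to show that this linear viewpoint gives the entire guarantee (1) for the unmodified ratio estimator.

Section 2 states and proves the theorem. Section 3, which is not needed for that proof, applies the method to Hilbert space data.

## 2. The guarantee for generalised BLS estimators

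As usual, the functions considered are taken to be integrable and the suprema measurable. We put $b_+\doteq\max\{b,0\}$, $\inf\emptyset\doteq\infty$, and $a/0\doteq\infty$ for $a>0$. The next definition is that of Reeve and Kabán, with the dependence on the measure made explicit.

**Definition 1 (Uniform deviation)** *Let $\hat Q_n$ be the empirical measure of $n$ independent draws from $Q$. For a class $\Omega$ of real Borel functions and $\delta\in(0,1)$, put $D\doteq\sup_{\omega\in\Omega}|\hat Q_n\omega-Q\omega|$ and*

$$\epsilon^Q_{\rm uni}(\Omega,\delta,n)\doteq\inf\{\epsilon>0:\ \mathbb P[D>\epsilon]<\delta/2\}.$$

For every $\epsilon\ge\epsilon^Q_{\rm uni}(\Omega,\delta,n)$ we have $\mathbb P[D>\epsilon]=\lim_{j\to\infty}\mathbb P[D>\epsilon+1/j]\le\delta/2$.

**Theorem 1 (Generalised BLS estimators)** *For each $q$ in a finite or countable index set, let $\Omega_q$ be a class of Borel functions, let $\delta_q\in(0,1)$, and let $\epsilon_*(q,\cdot)>0$ satisfy*

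$$\epsilon^H_{\rm uni}(\Omega_q,\delta_q,n_0)\le\epsilon_*(q,n_0),\qquad \epsilon^F_{\rm uni}(\Omega_q,\delta_q,n_1)\le\epsilon_*(q,n_1).$$

*Let $\Omega_*\subseteq\bigcup_q\Omega_q$ be a random set of non-negative functions, which may depend on the data. Assume that, for a fixed index $q_*$, the set $\Omega_*\cap\Omega_{q_*}$ contains a $(\mu,\nu)$-witness with probability at least $1-\delta_*$. Then the estimator*

$$\hat\kappa_{\rm GBLS}\doteq\min\left\{\inf_q\ \inf_{\omega\in\Omega_*\cap\Omega_q}\frac{\hat F\omega+\epsilon_*(q,n_1)}{\big(\hat H\omega-\epsilon_*(q,n_0)\big)_+},\ 1\right\}$$

*satisfies, with probability at least $1-\delta_*-\sum_q\delta_q$,*

$$\kappa\le\hat\kappa_{\rm GBLS}\le\kappa+(1-\kappa)\cdot\frac\mu\nu+\frac2\nu\cdot\big(\epsilon_*(q_*,n_0)+\epsilon_*(q_*,n_1)\big).\tag{2}$$

With $\epsilon=\max\{\epsilon_*(q_*,n_0),\epsilon_*(q_*,n_1)\}$, the right side of (2) is at most $\kappa+\mu/\nu+4\epsilon/\nu$. Thus Theorem 1 contains Theorem 2 of Reeve and Kabán (2019) in full, with $4$ in place of the factor $8(1+\mu/\nu)$ in (1). Their requirement that the classes be disjoint is not needed. The improved factor carries over to their applications to metric spaces and random projections, which use only the statement of the theorem.

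We illustrate the statement with Scott's setting of Euclidean balls, and then turn to its proof.

**Corollary 2 (to Theorem 1)** *Let $\mathcal X=\mathbb R^d$, $\delta\in(0,1)$ and $n_0,n_1\ge d+1$. Form the estimator from the single class $\Omega_*=\Omega_1$ of indicators of open balls, using*

$$\epsilon_*(1,n)=\epsilon_{\rm VC}(n)\doteq\sqrt{\frac{8(d+1)\log(2en/(d+1))+8\log(8/\delta)}{n}}.$$

*If some open ball $B$ has $G(B)\le\mu$ and $H(B)\ge\nu$, then with probability at least $1-\delta$,*

$$0\le\hat\kappa_{\rm GBLS}-\kappa\le\frac{(1-\kappa)\mu+2\epsilon_{\rm VC}(n_0)+2\epsilon_{\rm VC}(n_1)}{\nu}.$$

**Proof** For a class of VC dimension $V\le n$, the inequality of Vapnik and Chervonenkis (1971), combined with Sauer's lemma, reads $\mathbb P[D>\epsilon]\le4(2en/V)^Ve^{-n\epsilon^2/8}$. Balls have $V=d+1$ (Dudley, 1979). Hence Theorem 1 applies with $\delta_1=\delta$, $\delta_*=0$ and the indicator of $B$ as witness. ■

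### 2.1. Proof of Theorem 1

**Proof** Write $\hat\kappa=\hat\kappa_{\rm GBLS}$. For each pair $(q,\omega)$ with $\omega\in\Omega_*\cap\Omega_q$, put

$$\epsilon_i\doteq\epsilon_*(q,n_i),\qquad a\doteq\hat F\omega+\epsilon_1>0,\qquad b\doteq\hat H\omega-\epsilon_0.$$

For $t\ge0$, the inequalities $t\le a/b_+$ and $a-tb\ge0$ are equivalent (both hold if $b\le0$). Therefore

$$\hat\kappa\ \text{ is the largest }t\in[0,1]\text{ such that }a-tb\ge0\text{ for every pair.}\tag{3}$$

Take a union bound over the classes $\Omega_q$, the two samples and the absence of a witness. With probability at least $1-\delta_*-\sum_q\delta_q$, there is a witness $\omega_*\in\Omega_*\cap\Omega_{q_*}$, and every pair satisfies $|\hat H\omega-H\omega|\le\epsilon_0$ and $|\hat F\omega-F\omega|\le\epsilon_1$. On this event, for every pair and every $t\in[0,1]$,

$$(F-tH)\omega\ \le\ a-tb\ \le\ (F-tH)\omega+2\epsilon_0+2\epsilon_1.\tag{4}$$

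First take $t=\kappa$. The left side of (4) is $(1-\kappa)G\omega\ge0$, so (3) gives $\kappa\le\hat\kappa$.

Now take $t=\hat\kappa$ and the pair $(q_*,\omega_*)$. Since $F-\hat\kappa H=(1-\kappa)G-(\hat\kappa-\kappa)H$, (3) and (4) give

$$0\ \le\ a-\hat\kappa b\ \le\ (1-\kappa)\mu-(\hat\kappa-\kappa)\nu+2\epsilon_0+2\epsilon_1,$$

which rearranges to the upper bound in (2). ■

Small empirical denominators need no attention here, because we divide only by $\nu$. The factor $1+\mu/\nu$ disappears because the sampling error in $\hat H$ is multiplied by $\hat\kappa\le1$, whereas an expansion of the ratio multiplies it by $F\omega_*/H\omega_*$.

## 3. Example: MPE in a reproducing kernel Hilbert space

Reeve and Kabán (2019, Theorem 11) also study a kernel estimator in which each function is shifted by its minimum over the sample. The shift places it outside their general theorem, and they analyse it through a second ratio expansion. We show that the substitutions $t=\kappa$ and $t=\hat\kappa$ work here as well.

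Let $k$ be a continuous positive semi-definite kernel with $R\doteq\sup_x\sqrt{k(x,x)}<\infty$, and let $U$ be the unit ball of its Hilbert space. The following condition is due to Ramaswamy et al. (2016).

**Irreducibility condition 2** *There are $\alpha>0$, $\beta\ge0$ and $h_*\in U$ with $Gh_*\le\inf_xh_*(x)+\beta\le Hh_*-\alpha$.*

Fix $\delta\in(0,1)$, and let $\xi>0$ be any number such that, for $Q\in\{F,G,H\}$ and all $n$,

$$\mathbb P\Big[\sup_{h\in U}|\hat Q_nh-Qh|>\xi/\sqrt n\Big]\le\delta/4.\tag{5}$$

For example, $\xi=R\big(1+\sqrt{2\log(4/\delta)}\big)$ is valid. Indeed, the supremum is the norm of an average of independent centred Hilbert space vectors, so its mean is at most $R/\sqrt n$. Changing one point changes it by at most $2R/n$. By the bounded differences inequality (McDiarmid, 1989), it exceeds its mean by $s$ with probability at most $e^{-ns^2/(2R^2)}$.

Put $\epsilon_i\doteq\xi/\sqrt{n_i}$ and $\tau\doteq(\log n_1)^{-1/2}$, and let $m(h)$ be the minimum of $h$ over both samples. Define

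$$a(h)\doteq\hat Fh-m(h)+\epsilon_1>0,\qquad b(h)\doteq\hat Hh-m(h)-\epsilon_0,$$

$$\hat\kappa_{\rm HS}\doteq\min\Big\{\inf_{h\in U:\ b(h)\ge\tau}\frac{a(h)}{b(h)},\ 1\Big\}.$$

Projecting $h$ onto the span of the functions $k(X_i^j,\cdot)$ preserves its sample values and does not increase its norm. So this is the kernel matrix estimator of Reeve and Kabán, with $\xi$ left as a parameter. Their choice $\xi=2R+\sqrt{\log(10/\delta)/2}$ exceeds the value above when $R\le1/2$. For larger $R$, we cover their choice only when it satisfies (5).

**Theorem 3** *Assume irreducibility condition 2 and $\kappa<1$. If $n_0\ge(8\xi/\alpha)^2$ and $n_1\ge\max\{8\log(4/\delta)/(1-\kappa),\ \exp(16/\alpha^2)\}$, then with probability at least $1-\delta$,*

$$\kappa-\xi\cdot\sqrt{\frac{2\log n_1}{n_1}}\ \le\ \hat\kappa_{\rm HS}\ \le\ \kappa+\frac\beta\alpha+\frac{4\xi}{\alpha\sqrt{\min\{n_0,n_1\}}}.$$

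**Proof** We control $m(h)$ as Reeve and Kabán do. Generate each point of the $F$-sample by first choosing its component. By the multiplicative Chernoff bound, fewer than $(1-\kappa)n_1/2$ points come from $G$ with probability at most $e^{-(1-\kappa)n_1/8}\le\delta/4$. Given the component choices, these points are i.i.d. from $G$, and $m(h)$ is at most the average of $h$ over them. Three applications of (5) show that, with probability at least $1-\delta$, every $h\in U$ satisfies

$$|\hat Hh-Hh|\le\epsilon_0,\qquad|\hat Fh-Fh|\le\epsilon_1,\qquad m(h)\le Gh+\eta,$$

where $\eta\doteq\epsilon_1\sqrt{2/(1-\kappa)}$. On this event (4) holds for $\omega=h-m(h)$, since subtracting a constant does not affect deviations.

Taking $t=\kappa$ gives $a(h)-\kappa b(h)\ge-(1-\kappa)\eta\ge-\sqrt2\,\epsilon_1$. Dividing by $b(h)\ge\tau$ proves the lower bound.

For the upper bound, write $\hat\kappa=\hat\kappa_{\rm HS}$. We may assume $\hat\kappa\ge\kappa$. If $b(h_*)\ge\tau$, take $t=\hat\kappa$ and $h=h_*$. Since $m(h_*)\ge\inf h_*$ and $F-\hat\kappa H$ has total mass $1-\hat\kappa\ge0$,

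$$0\le(F-\hat\kappa H)(h_*-\inf h_*)+2\epsilon_0+2\epsilon_1\le\beta-(\hat\kappa-\kappa)\alpha+2\epsilon_0+2\epsilon_1,$$

as required. Otherwise $\tau>b(h_*)\ge\alpha-2\epsilon_0-\eta$. The sample size conditions give $\tau\le\alpha/4$ and $2\epsilon_0\le\alpha/4$, so $\eta>\alpha/2$. Then

$$\hat\kappa-\kappa\le1-\kappa\le\sqrt{1-\kappa}=\sqrt2\,\epsilon_1/\eta\le4\epsilon_1/\alpha.\qquad■$$

Compared with the earlier kernel bound, $2\beta/\alpha$ becomes $\beta/\alpha$ and the factor $16(1+\beta/\alpha)$ becomes $4$. The earlier sample size condition involving $\beta$ is no longer needed.
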